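\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{abstraction}{Abstraction}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\bv}{\overline{v}}
\newcommand{\bdelta}{\overline{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
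\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Viol}{\mathrm{Viol}}

\title{Two Bids Suffice: A Short Proof for Constrained First-Price Bidding
with Unknown Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated first-price auctions in which a bidder learns the causal
value of an impression and the highest competing bid (HoB) under a budget or
return-on-spend (RoS) constraint. We give a short, self-contained proof that
the regret and violation bounds of \citet{hu2026} are attainable, under their
assumptions and for an arbitrary HoB oracle. The proof replaces their branching
policy by a closed-form lottery between two bids. The loss of the lottery is
bounded by the squared value error times the variance of the estimated win
probability, and a centered online regression controls the sum of these
products. The argument also sharpens the bounds. Regret is
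$\widetilde O(\sqrt{dT})$ under full-information feedback, and both regret and
RoS violation are $\widetilde O(d^{1/3}T^{2/3})$ under binary feedback.
\end{abstract}

\section{Introduction}

Display advertising is largely sold through first-price auctions, where
automated agents bid for advertisers who have set a budget or a
return-on-spend (RoS) target. What an impression is worth to such an advertiser
is its uplift, the difference between the outcomes with and without the ad.
Each auction reveals only one of these outcomes, and the bid determines which.
The agent must therefore learn the uplift from its own wins and losses, while
also learning the highest competing bid (HoB) and keeping to its constraint.

\citet{hu2026} formulate this problem with $d$-dimensional linear uplifts, $T$
rounds and $K$ grid bids. They summarize HoB estimation by an oracle with
cumulative width $\Delta$ and $H$ exploration rounds. With
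\begin{equation}\label{eq:old}
 Q_0=d\sqrt T\log^2T+\Delta\sqrt{dT}\log T+H+T/K,
\end{equation}
their two main theorems give regret $O(Q_0)$ under a budget, and regret
$O(\Lambda Q_0)$ with violation $O(Q_0+(d^{1/2}+\Delta^{1/2})T^{3/4})$ under an
RoS target, where $\Lambda$ bounds the dual variable. Their policy, Dual-LTE,
builds a confidence ellipsoid from inverse-propensity weights and chooses
between two optimistic Lagrangians on an empirical lower hull. Justifying that
choice takes a three-way case analysis, a localization argument for the optimal
bid, and separate bounds for several kinds of exploration.

These steps are needed because a bid that almost always wins, or almost always
loses, says little about the uplift. Our starting point is that an error in the
uplift affects the comparison of two bids only in proportion to the difference
of their win probabilities. Randomizing between the two bids yields information
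about the uplift in proportion to the square of the same difference. One
application of the AM--GM inequality balances the two effects for all values,
shadow prices and HoB distributions.

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item \textbf{One short proof for both constraints.}
We obtain both guarantees from a telescoping regression bound
(Lemma~\ref{lem:value}), a one-round inequality (Lemma~\ref{lem:lottery}) and a
projected gradient step. There are no inverse propensities, confidence
ellipsoids, convex hulls, branching routines or appeals to strong duality. Given
the oracle, the budget theorem uses no concentration inequality, and the RoS
theorem uses Hoeffding's inequality once.
\item \textbf{Sharper bounds from fewer assumptions.}
The quantity $Q_0$ is replaced by
\begin{equation}\label{eq:Q}
 Q=\sqrt{dT\log T}+\Delta\sqrt T+H+T/K,
\end{equation}
up to the cost of a short pilot phase under RoS. The violation term
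$\Delta^{1/2}T^{3/4}$ disappears, and neither theorem needs a Lipschitz HoB
distribution.
\item \textbf{End-to-end rates.}
A single binned estimator implements the oracle under both feedback models.
Under binary feedback, the horizon dependence of the violation improves from
$T^{5/6}$ to $T^{2/3}$.
\end{itemize}
We prove the bounds for a simpler policy that uses the same information as
Dual-LTE, and we do not analyze Dual-LTE itself. Some change of policy is
necessary for an arbitrary oracle: Appendix~\ref{app:example} gives a valid
oracle for which the lower-hull step of Dual-LTE causes linear regret.

\subsection{Related Work}

\noindent\textbf{Causal Learning in Ad Auctions:}
\citet{wen2025} study the unconstrained problem and introduce the choice
between two upper confidence bounds, which \citet{wen2026} carry over to
second-price auctions. The closest work is \citet{hu2026}. From it we take the
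model, the oracle interface, optimism for the HoB and the RoS slack, exploration
with the bids $0$ and $1$, and the design of the binned HoB estimator.
Regression on uniformly drawn prices and the pooling of residuals are also used
in contextual pricing \citep{fan2024,tullii2024}.

\smallskip\noindent\textbf{Bandits via Regression:}
Inverse gap weighting is due to \citet{abe1999}, and \citet{foster2020} use it
to reduce bandits to online regression. Lemma~\ref{lem:lottery} is an explicit
one-dimensional counterpart of the log-determinant inequality of
\citet{fgmz2020}. Mixing the greedy action with one informative action is an
idea from information-directed sampling \citep{russo2014,kirschner2023}.
Centering the regressor to remove a baseline goes back to \citet{robinson1988}.
It is used in bandits by \citet{greenewald2017} and \citet{krishnamurthy2018},
and is combined with inverse gap weighting by \citet{carranza2023}. In our
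setting the probability of treatment is unknown. We therefore center the
\emph{estimated win probability} with respect to the bidder's own lottery,
whose law is known exactly.

\smallskip\noindent\textbf{Online Learning with Constraints:}
Our dual updates and the treatment of the stopping time are standard
\citep{agrawal2016,balseiro2019,hu2026}. \citet{slivkins2024} combine
Lagrangian methods with regression oracles for general constrained bandits.
Their learner observes rewards and resource consumption, whereas here neither
the uplift nor the RoS slack is observed.

\subsection{Roadmap}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:hob} treats HoB
estimation. Section~\ref{sec:alg} builds the policy, and
Section~\ref{sec:main} states its guarantees. All proofs are given in full in
the Electronic Companion.

\section{Problem Formulation}\label{sec:model}

\noindent\textit{Notation.}\quad
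Let $[T]=\{1,\dots,T\}$ with $T\ge2$, let $\|x\|_A^2=x^\top Ax$, and let
$\Pi_I$ be the projection onto an interval $I$. Constants in $O(\cdot)$ may
depend on the fixed parameters $\kappa$, $B/T$ and, where it is assumed, $L$.
The notation $\widetilde O(\cdot)$ also hides powers of $\log T$.

\smallskip
In round $t\in[T]$ the bidder sees a context $x_t\in\R^d$ with $\|x_t\|_2\le1$
and bids $b_t\in[0,1]$. The HoB $m_t$ and the potential outcomes
$v_{t,0},v_{t,1}$ lie in $[0,1]$. The bidder observes the win indicator
$o_t=\1[b_t\ge m_t]$ and the outcome $y_t=v_{t,o_t}$, and pays $o_tb_t$.
Full-information feedback also reveals $m_t$, and binary feedback does not. Let
$\calH_{t-1}$ be the history before round $t$, and write
\[
 F_t(b)=\Pr(m_t\le b\mid x_t),\qquad
 v_t=\E[v_{t,1}-v_{t,0}\mid x_t],\qquad
 \calB=\{0,\tfrac1{K-1},\dots,1\}.
\]

\begin{assumption}[Standing model]\label{ass:model}
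The vector $(x_t,v_{t,0},v_{t,1},m_t)$ has the same law in every round and is
independent of $\calH_{t-1}$ and the bidder's randomization. Given $x_t$, the
pair $(v_{t,0},v_{t,1})$ is independent of $m_t$. Moreover $F_t(0)=0$, and
$v_t=\theta_*^\top x_t\in[0,1]$ for an unknown $\theta_*$ with
$\|\theta_*\|_2\le1$.
\end{assumption}

This assumption is in force throughout. With the unrestricted baseline
$\mu_t=\E[v_{t,0}\mid x_t]$, it gives
\begin{equation}\label{eq:mean}
 \E[y_t\mid\calH_{t-1},x_t,b_t]=\mu_t+v_tF_t(b_t).
\end{equation}

\noindent\textit{Benchmarks, regret and violation.}\quad
The mean reward and mean slack of a bid are
\[
\begin{array}{lll}
 \text{budget:}& r_t(b)=F_t(b)(v_t-b),& g_t(b)=B/T-bF_t(b),\\[2pt]
 \text{RoS:}& r_t(b)=F_t(b)v_t,& g_t(b)=F_t(b)(v_t-\kappa b),
\end{array}
\]
where $B/T\in(0,1]$ and $\kappa>0$ are constants. A stationary policy maps
contexts to distributions on $[0,1]$, and is feasible if its expected slack is
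nonnegative. Let $\OPT\in[0,1]$ be the supremum of the expected reward over
feasible stationary policies. Under a budget, total payments may never exceed
$B$, and $\tau$ is the last round in which a bid is placed. Under RoS,
$\tau=T$. Regret and RoS violation are
\[
 \Reg_T=T\,\OPT-\E\sum_{t=1}^\tau r_t(b_t),\qquad
 \Viol_T=\Bigl[-\E\sum_{t=1}^Tg_t(b_t)\Bigr]_+ .
\]

\begin{assumption}[Slater condition]\label{ass:slater}
In the RoS setting, some stationary policy has expected slack at least
$\delta_S>0$.
\end{assumption}

\section{Learning the Competition under Full and Binary Feedback}
\label{sec:hob}

\subsection{Oracle Abstraction}

The main theorems use HoB estimation only through the following interface.

\begin{abstraction}[HoB oracle]\label{abs:hob}
Given $\calH_{t-1}$ and $x_t$, the oracle either \emph{reserves} round $t$ and
prescribes a possibly random bid, or returns functions
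$\hF_t,\delta_t:\calB\to[0,1]$. Rounds of the second kind are \emph{ordinary}
and form the set $\calI$. With probability at least $1-T^{-3}$, we have
$|\hF_t(b)-F_t(b)|\le\delta_t(b)$ for all $t\in\calI$ and $b\in\calB$. The
expected number of reserved rounds is at most $H$, and
$\E\sum_{t\in\calI}\delta_t(b_t)^2\le\Delta^2$ for a known $\Delta$.
\end{abstraction}

This covers the interface of \citet{hu2026}, whose HoB-exploration tests are
one way to reserve rounds. They bound the last two quantities on the confidence
event, which implies our bounds in expectation after adding one to $H$ and
$\Delta$.

\subsection{One Estimator for Both Feedback Models}\label{sec:oracle}

We first record an elementary fact about ridge regression on independent data.
It will also be used for the RoS slack.

\begin{lemma}[Ridge prediction]\label{lem:ridge}
Let $(X_s,Y_s)_{s\le k}$, $k\ge0$, be i.i.d.\ with $\|X_s\|_2\le1$,
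$|Y_s|\le2$ and $\E[Y_s\mid X_s]=\theta^\top X_s$, where $\|\theta\|_2\le1$.
Let $X$ be an independent covariate with the same law. Set
\[
 \Sigma=I+\sum_{s\le k}X_sX_s^\top,\qquad
 \widetilde\theta=\Sigma^{-1}\sum_{s\le k}Y_sX_s,\qquad
 \omega(x)=(1+7\sqrt{\log T})\,\|x\|_{\Sigma^{-1}} .
\]
Then $|(\widetilde\theta-\theta)^\top X|\le\omega(X)$ with probability at least
$1-T^{-5}$, and $\E\,\omega(X)^2=O(d\log T/(k+1))$.
\end{lemma}

The rest of this section is needed only for the corollaries. We take $d\le T$
here, since their bounds are trivial otherwise.

\begin{assumption}[Linear HoB]\label{ass:hob}
We have $\E[m_t\mid x_t]=\phi_*^\top x_t$ with $\|\phi_*\|_2\le1$, and
$F_t(b)=G(b-\phi_*^\top x_t)$ for all real $b$, where $G$ is an $L$-Lipschitz
CDF.
\end{assumption}

\noindent\textit{Shift.}\quad
Under full information, reserve no rounds and apply Lemma~\ref{lem:ridge} to
the past pairs $(x_s,m_s)$. Under binary feedback, reserve the oracle's first
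$H=\lceil d^{1/3}T^{2/3}\rceil$ rounds for uniform bids on $[0,1]$ and apply
the lemma to the resulting pairs $(x_s,1-o_s)$, for which
$\E[1-o_s\mid x_s]=\E[m_s\mid x_s]$. In either case let $\hm_t$ be the
prediction at $x_t$, projected onto $[0,1]$, and let $\omega_t$ be its radius.

\smallskip\noindent\textit{Bins.}\quad
Partition $[-1,1]$ into $J$ intervals of length $2/J$, with $J=T$ under full
information and $J=\lceil T^{1/3}\rceil$ under binary feedback. An ordinary
round $s$ stores records $\1[m_s\le h]$, each in the bin containing $h-\hm_s$.
Under binary feedback it stores one record, with $h=b_s$. Under full
information it stores one in every bin, with $h-\hm_s$ equal to the midpoint.

For a bid $b$ in round $t$, let $S$ be the set of earlier rounds with a record
in the bin of $b-\hm_t$. Let $\hF_t(b)$ be the average of those records, and
set
\begin{equation}\label{eq:width}
 \delta_t(b)=\min\Bigl\{1,\;2\sqrt{\tfrac{\log T}{|S|}}
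 +L\Bigl(\tfrac2J+\omega_t+\tfrac1{|S|}\sum_{s\in S}\omega_s\Bigr)\Bigr\}.
\end{equation}
If $S$ is empty, set $\hF_t(b)=0$ and $\delta_t(b)=1$. The estimate need not be
monotone.

\begin{lemma}[HoB widths]\label{lem:hob}
Under Assumption~\ref{ass:hob}, for any bidding policy on the ordinary rounds,
this estimator satisfies Abstraction~\ref{abs:hob}. Under full information,
$H=0$ and $\Delta=\widetilde O(\sqrt d)$. Under binary feedback,
$H=\lceil d^{1/3}T^{2/3}\rceil$ and $\Delta=\widetilde O(d^{1/3}T^{1/6})$.
\end{lemma}

\section{Two-Bid Learning for Constrained Auto-Bidding}\label{sec:alg}

The policy has three parts: a regression for the uplift, a lottery for the bid,
and a dual update for the constraint. Write $\E_t$ for expectation given
$\calH_{t-1}$ and $x_t$.

\subsection{Learning Uplift Values by Centered Regression}

In an ordinary round the bidder draws $b_t$ from a distribution on $\calB$ of
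its own choosing, so it can compute
\[
 z_t=\hF_t(b_t)-\E_t\hF_t(b_t),\qquad \sigma_t^2=\E_tz_t^2 .
\]
In all other rounds set $z_t=0$. The regressor $z_t$ has conditional mean
exactly zero, however inaccurate $\hF_t$ is, and this removes the baseline
$\mu_t$ in \eqref{eq:mean}. We regress $y_t$ on $w_t=z_tx_t$ with an online
Newton step \citep{hazan2007}. Starting from $A_1=I$ and $\htheta_1=0$, set
$\hv_t=\htheta_t^\top x_t$ and
\begin{equation}\label{eq:ons}
 A_{t+1}=A_t+w_tw_t^\top,\qquad
 \htheta_{t+1}=\argmin_{\|\theta\|_2\le1}
 \bigl\|\theta-\htheta_t-(y_t-z_t\hv_t)A_{t+1}^{-1}w_t\bigr\|_{A_{t+1}} .
\end{equation}
Nothing changes in rounds with $z_t=0$. Let $e_t=v_t-\hv_t$ be the value error.

\begin{lemma}[Variance-weighted value error]\label{lem:value}
Under Abstraction~\ref{abs:hob},
\[
 \E\sum_{t\in\calI}\sigma_t^2e_t^2\le2+8d\log(1+T)+4(\Delta+1)^2 .
\]
\end{lemma}

\subsection{Bid Selection by a Two-Bid Lottery}

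Fix $\eps>0$, a score $u:\calB\to\R$ and estimated win probabilities
$f:\calB\to\R$. Choose a greedy bid $b^0\in\argmax u$ and define
\[
 \Gamma(b)=u(b^0)-u(b),\quad D(b)=f(b)-f(b^0),\quad
 \alpha(b)=\frac{\eps}{2\eps+\Gamma(b)},\quad
 b^1\in\argmax_{b\in\calB}\alpha(b)D(b)^2 .
\]
The distribution $\mathrm{Lottery}(u,f,\eps)$ selects $b^1$ with probability
$\alpha(b^1)$ and $b^0$ otherwise. Correcting the value by $e$ changes the score
to $u+ef$. The next lemma bounds the resulting loss by the quantity that
Lemma~\ref{lem:value} controls.

\begin{lemma}[Two-bid inequality]\label{lem:lottery}
Let $\mathbf b\sim\mathrm{Lottery}(u,f,\eps)$ and
$\sigma^2=\operatorname{Var}f(\mathbf b)$. For every $e\in\R$, the function
$U=u+ef$ satisfies
\[
 \max_{b\in\calB}U(b)-\E\,U(\mathbf b)\le5\eps+\sigma^2e^2/\eps .
\]
\end{lemma}

\subsection{The Algorithm and Constraint Updates}

The two constraints differ only in a few parameters.

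\smallskip\noindent\textit{Budget constraint.}\quad
Set $a=\kappa=1$, $c=B/T$, $n=0$ and $\bv_t=0$.

\smallskip\noindent\textit{RoS constraint.}\quad
Set $a=c=0$. The slack involves the unknown $v_t$, so we estimate it from above
using a pilot of $n\in[T]$ rounds with bids uniform on $\{0,1\}$. Since
$F_t(0)=0$ and $F_t(1)=1$, the pilot response $2(2b_t-1)y_t$ has conditional
mean $v_t$ given $x_t$. Apply Lemma~\ref{lem:ridge} to these responses, and for
$t>n$ set $\bv_t=\Pi_{[0,1]}(\widetilde\theta^\top x_t+\omega(x_t))$. On the
event of that lemma $v_t\le\bv_t\le v_t+2\omega(x_t)$, so
\begin{equation}\label{eq:pilot}
 \Pr(\bv_t<v_t)\le T^{-5},\qquad
 \E|\bv_t-v_t|=O\bigl(\sqrt{d\log T/n}\bigr).
\end{equation}

In both settings, a multiplier $\lambda_t\in[0,\Lambda]$ defines the effective
price of a win, and each round yields an observed proxy for the slack:
\[
 p_t(b)=ab+\lambda_t(\kappa b-\bv_t),\qquad
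 \hg_t=c+o_t(\bv_t-\kappa b_t).
\]
Both $|v_t-p_t(b)|$ and the slope of $p_t$ are at most
$W=1+(1+\kappa)\Lambda$, and $|\hg_t|\le1+\kappa$.

\begin{algorithm}[ht]
\caption{Two-bid policy for constrained first-price auctions}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, grid $\calB$, constraint parameters, HoB
oracle, bounds $\Delta$ and $\Lambda\ge1$.
\State Set $\eps=(\sqrt{d\log T}+\Delta)/\sqrt T$, $\eta=\Lambda/\sqrt T$ and
$\lambda_{n+1}=0$.
\State Play the $n$ pilot rounds, then start the oracle.
\For{$t=n+1,\dots,T$}
 \State Under a budget, stop if less than $1$ remains.
 \State Observe $x_t$. If the oracle reserves the round, submit its bid.
 \State Otherwise submit $b_t\sim\mathrm{Lottery}(u_t,\hF_t,\eps)$, where
 $u_t(b)=\hF_t(b)(\hv_t-p_t(b))+W\delta_t(b)$.
 \State Apply \eqref{eq:ons} and set
 $\lambda_{t+1}=\Pi_{[0,\Lambda]}(\lambda_t-\eta\hg_t)$.
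\EndFor
\end{algorithmic}
\end{algorithm}

Lemmas~\ref{lem:value} and~\ref{lem:lottery} combine into one inequality, from
which all the guarantees follow.

\begin{lemma}[Primal--dual bound]\label{lem:master}
Under Abstraction~\ref{abs:hob}, with $Q$ as in \eqref{eq:Q},
Algorithm~\ref{alg:main} satisfies
\[
 \E\sum_{t=n+1}^{\tau}\bigl(\OPT-r_t(b_t)-\lambda\hg_t\bigr)\le O(\Lambda Q)
\]
for every random variable $\lambda$ with values in $[0,\Lambda]$.
\end{lemma}

\section{Regret Guarantees and Feedback-Specific Rates}\label{sec:main}

\subsection{Regret under a Budget}

\begin{theorem}[Budget regret]\label{thm:budget}
Under Assumption~\ref{ass:model} and Abstraction~\ref{abs:hob},
Algorithm~\ref{alg:main} with $\Lambda=T/B$ never exceeds the budget, and
\[
 \Reg_T\le O\bigl(\sqrt{dT\log T}+\Delta\sqrt T+H+T/K\bigr)=O(Q).
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies Lemma~\ref{lem:master} with
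$\lambda=\Lambda\1[\tau<T]$. If the policy stops early, the dual term pays for
the rounds it misses.

\begin{corollary}[Budget rates]\label{cor:budget}
Suppose also that Assumption~\ref{ass:hob} holds, and use the oracle of
Section~\ref{sec:oracle}. Regret is $\widetilde O(\sqrt{dT})$ under full
information with $K=\Omega(\sqrt T)$, and $\widetilde O(d^{1/3}T^{2/3})$ under
binary feedback with $K=\Omega(T^{1/3})$.
\end{corollary}

\subsection{Regret and Violation under an RoS Target}

\begin{theorem}[RoS regret and violation]\label{thm:ros}
Under Assumptions~\ref{ass:model} and~\ref{ass:slater} and
Abstraction~\ref{abs:hob}, Algorithm~\ref{alg:main} with
$\Lambda\ge\max\{1,2/\delta_S\}$ and any pilot length $n\in[T]$ satisfies
\[
 \Reg_T\le O(\Lambda Q+n),\qquad
 \Viol_T\le O\bigl(Q+n+T\sqrt{d\log T/n}\bigr).
\]
In particular, for $n=n_0:=\min\{T,\lceil\sqrt{dT}\log T\rceil\}$,
\[
 \Reg_T\le O\bigl(\Lambda Q+\sqrt{dT}\log T\bigr),\qquad
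 \Viol_T\le O\bigl(Q+\sqrt{dT}\log T+d^{1/4}T^{3/4}\bigr).
\]
\end{theorem}

The proof, also in Appendix~\ref{app:main}, takes $\lambda=0$ for regret and
$\lambda=\Lambda$ for violation. Mixing with the Slater policy limits the
reward that a violation can buy. Since $Q+\sqrt{dT}\log T=O(Q_0)$,
Theorems~\ref{thm:budget} and~\ref{thm:ros} imply all three bounds quoted after
\eqref{eq:old}, including their logarithmic factors.

\begin{corollary}[RoS rates]\label{cor:ros}
Suppose also that Assumption~\ref{ass:hob} holds, and use the oracle and grids
of Corollary~\ref{cor:budget}. Under full information, $n=n_0$ gives regret
$\widetilde O(\Lambda\sqrt{dT})$ and violation
$\widetilde O(d^{1/4}T^{3/4})$. Under binary feedback,
$n=\lceil d^{1/3}T^{2/3}\rceil$ gives regret
$\widetilde O(\Lambda d^{1/3}T^{2/3})$ and violation
$\widetilde O(d^{1/3}T^{2/3})$.
\end{corollary}

\section{Conclusion}

A constrained auto-bidder does not have to certify its uplift estimate before
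acting on it. It can mix its greedy bid with one challenger and regress
outcomes on the variation that this creates. The shadow price then enters only
through the score, so budgets and RoS targets share a single analysis.

\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\section*{Electronic Companion}

\section{Estimation Results}

For $t\in\calI$, let $\chi_t$ indicate that the oracle's confidence band fails
at some grid bid in round $t$. It is determined by $(\calH_{t-1},x_t)$, and
$\E\sum_{t\in\calI}\chi_t\le1$. Put $\bdelta_t=\delta_t(b_t)+\chi_t$. Then,
using Minkowski's inequality for the second bound,
\begin{equation}\label{eq:band}
 |\hF_t-F_t|\le\delta_t+\chi_t\ \text{ on }\calB,\qquad
 \E\sum_{t\in\calI}\bdelta_t^{\,2}\le(\Delta+1)^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ridge}}
We have
\[
 (\widetilde\theta-\theta)^\top X
 =\sum_s(X^\top\Sigma^{-1}X_s)(Y_s-\theta^\top X_s)-X^\top\Sigma^{-1}\theta .
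\]
The last term is at most $\|X\|_{\Sigma^{-1}}$ in absolute value, and
$\sum_s(X^\top\Sigma^{-1}X_s)^2\le\|X\|_{\Sigma^{-1}}^2$. Given all covariates,
Hoeffding's inequality bounds the absolute value of the sum by
$7\sqrt{\log T}\,\|X\|_{\Sigma^{-1}}$, except with probability
$2T^{-49/8}\le T^{-5}$.

Next let $\Sigma'=\Sigma+XX^\top\preceq2\Sigma$. The squared
$(\Sigma')^{-1}$-norms of the $k+1$ covariates are exchangeable and sum to at
most $d$. Hence
$\E\|X\|_{\Sigma^{-1}}^2\le2\,\E\|X\|_{(\Sigma')^{-1}}^2\le2d/(k+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:hob}}
Number the rounds from the start of the oracle. If bidding stops early,
continue with zero bids, which can only increase the sum of squared widths.

\smallskip\noindent\textit{Validity.}\quad
By Lemma~\ref{lem:ridge}, $|\hm_t-\phi_*^\top x_t|\le\omega_t$ for all
$t\in\calI$, except with probability $T^{-4}$. The bin and threshold $h$ of a
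record are determined by $(\calH_{s-1},x_s,b_s)$, given which the record has
mean $G(h-\phi_*^\top x_s)$. Apply the Azuma--Hoeffding inequality to the first
$N$ records of each bin, for each $N\le T$. Except with probability
$2JT\cdot T^{-8}\le2T^{-6}$, every such average is within $2\sqrt{\log T/N}$
of the average of its conditional means. The two failure probabilities sum to
at most $T^{-3}$. Outside these events, if $h-\hm_s$ and $b-\hm_t$ share a bin,
then
\[
 |G(h-\phi_*^\top x_s)-F_t(b)|\le L(2/J+\omega_s+\omega_t).
\]
Averaging over $s\in S$ shows that \eqref{eq:width} is a valid width.

\smallskip\noindent\textit{Cumulative width.}\quad
Under binary feedback, divide the ordinary rounds into $J'=J$ groups according
to the bin of $b_t-\hm_t$. Under full information, use $J'=1$ group. In both
cases, if $t$ is the $k$th member of its group, the set $S$ for $b_t$ consists
of the preceding $k-1$ members. The first member contributes at most $1$. For
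the others, square \eqref{eq:width}, bound the squared average of the
$\omega_s$ by the average of their squares, and sum the harmonic series. This
gives
\[
 \sum_{t\in\calI}\delta_t(b_t)^2
 =O\Bigl(J'\log^2T+L^2T/J^2+L^2\log T\sum_{t\in\calI}\omega_t^2\Bigr).
\]
By Lemma~\ref{lem:ridge}, $\E\omega_t^2$ is $O(d\log T/t)$ under full
information and $O(d\log T/H)$ under binary feedback. The expectation of the
display is therefore $\widetilde O(d)$ and $\widetilde O(d^{2/3}T^{1/3})$,
respectively. \qed

\subsection{Proof of Lemma~\ref{lem:value}}
Let $\Phi_t=\|\htheta_t-\theta_*\|_{A_t}^2$ and
$\psi_t=y_t-z_t\hv_t=(y_t-z_tv_t)+z_te_t$. Then $|\psi_t|\le2$ and
$w_t^\top(\htheta_t-\theta_*)=-z_te_t$. The projection in \eqref{eq:ons} does
not increase the $A_{t+1}$-distance to $\theta_*$, so
\begin{align*}
 \Phi_{t+1}
 &\le\Phi_t+z_t^2e_t^2-2\psi_tz_te_t+\psi_t^2\|w_t\|_{A_{t+1}^{-1}}^2\\
 &\le\Phi_t-z_t^2e_t^2-2z_te_t(y_t-z_tv_t)+4\|w_t\|_{A_{t+1}^{-1}}^2 .
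\end{align*}
Also
$\|w_t\|_{A_{t+1}^{-1}}^2=1-\det A_t/\det A_{t+1}\le\log(\det A_{t+1}/\det A_t)$.
Since $\Phi_1\le1$ and $\det A_{T+1}\le(1+T)^d$, telescoping gives
\begin{equation}\label{eq:tele}
 \sum_{t\in\calI}\bigl(z_t^2e_t^2+2z_te_t(y_t-z_tv_t)\bigr)\le1+4d\log(1+T).
\end{equation}
By \eqref{eq:mean} and $\E_tz_t=0$, we have
$\E_t[z_t(y_t-z_tv_t)]=v_t\,\E_t[z_t(F_t(b_t)-\hF_t(b_t))]$. By
\eqref{eq:band}, the conditional mean of a summand in \eqref{eq:tele} is thus
at least
\[
 \sigma_t^2e_t^2-2\,\E_t\bigl[|z_te_t|\,\bdelta_t\bigr]
 \ge\tfrac12\sigma_t^2e_t^2-2\,\E_t\bdelta_t^{\,2}.
\]
Take expectations in \eqref{eq:tele} and use the second bound of
\eqref{eq:band}. \qed

\section{Optimization and Online-Learning Results}

\subsection{Proof of Lemma~\ref{lem:lottery}}
Since $\alpha\le1/2$, the choice of $b^1$ gives
$\sigma^2=\alpha(b^1)(1-\alpha(b^1))D(b^1)^2\ge\frac12\alpha(b)D(b)^2$ for
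every $b$. By the AM--GM inequality,
\[
 |eD(b)|\le\frac{\eps}{\alpha(b)}+\frac{\alpha(b)D(b)^2e^2}{4\eps}
 \le\Gamma(b)+M,\qquad M:=2\eps+\frac{\sigma^2e^2}{2\eps}.
\]
Hence $U(b)-U(b^0)=eD(b)-\Gamma(b)$ lies in $[-2\Gamma(b)-M,\,M]$. Using
$\alpha\Gamma\le\eps$,
\[
 \max U-\E\,U(\mathbf b)\le M+\alpha(b^1)\bigl(2\Gamma(b^1)+M\bigr)
 \le\tfrac32M+2\eps\le5\eps+\sigma^2e^2/\eps,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:master}}
All sums run over $n<t\le\tau$. For $b\in[0,1]$ define the Lagrangian
\[
 \ell_t(b)=r_t(b)+\lambda_t\bigl(c+F_t(b)(\bv_t-\kappa b)\bigr)
 =\lambda_tc+F_t(b)(v_t-p_t(b)),
 \qquad \ell_t^*=\sup_{b\in[0,1]}\ell_t(b).
\]

\noindent\textit{Primal step.}\quad
If $v_t\le p_t(b)$, then $\ell_t(b)\le\ell_t(0)$. Otherwise, rounding $b$ up to
the grid does not decrease $F_t$ and raises $p_t$ by at most $W/(K-1)$. Thus
$\ell_t^*\le\max_{\calB}\ell_t+W/(K-1)$.

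In an ordinary round, let $U_t=u_t+e_t\hF_t=(v_t-p_t)\hF_t+W\delta_t$. By
\eqref{eq:band},
\[
 -W\chi_t\le U_t+\lambda_tc-\ell_t\le W(2\delta_t+\chi_t)\quad\text{on }\calB .
\]
Lemma~\ref{lem:lottery} with $e=e_t$ therefore gives
\[
 \ell_t^*-\E_t\ell_t(b_t)
 \le5\eps+\sigma_t^2e_t^2/\eps+2W\,\E_t\bdelta_t+W/(K-1).
\]
In a reserved round the left side is at most $2W$. Sum these bounds, using
Lemma~\ref{lem:value} for the second term and Cauchy--Schwarz with
\eqref{eq:band} for the third. By the choice of $\eps$,
\begin{equation}\label{eq:primal}
 \E\sum\bigl(\ell_t^*-\ell_t(b_t)\bigr)
 =O\Bigl(\eps T+\frac{d\log T+\Delta^2}{\eps}
 +W\bigl((\Delta+1)\sqrt T+H+T/K\bigr)\Bigr)=O(\Lambda Q).
\end{equation}

\noindent\textit{Comparison with the benchmark.}\quad
Under a budget, $\ell_t=r_t+\lambda_tg_t$. Under RoS,
$\ell_t\ge r_t+\lambda_tg_t-\Lambda\1[\bv_t<v_t]$. The multiplier
$\lambda_t\ge0$ and the event $\{t\le\tau\}$ are determined by $\calH_{t-1}$,
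of which $x_t$ is independent. Evaluating $\ell_t$ at the bid of an arbitrary
feasible stationary policy and using \eqref{eq:pilot}, we obtain
$\E\sum\ell_t^*\ge\E\sum\OPT-\Lambda$. Moreover
$\E\sum\ell_t(b_t)=\E\sum(r_t(b_t)+\lambda_t\hg_t)$. So \eqref{eq:primal}
yields
\begin{equation}\label{eq:compare}
 \E\sum\bigl(\OPT-r_t(b_t)-\lambda_t\hg_t\bigr)\le O(\Lambda Q).
\end{equation}

\noindent\textit{Dual step.}\quad
On every sample path and for every $\lambda\in[0,\Lambda]$,
\[
 (\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2
 -2\eta(\lambda_t-\lambda)\hg_t+\eta^2(1+\kappa)^2 .
\]
Telescoping with $\eta=\Lambda/\sqrt T$ gives
$\sum(\lambda_t-\lambda)\hg_t\le(1+\kappa)^2\Lambda\sqrt T$. Adding its
expectation to \eqref{eq:compare} proves the lemma. \qed

\section{Proofs of the Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:budget}}
Payments are at most $1$, so the stopping rule respects the budget. If
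$\tau<T$, more than $B-1$ has been spent, and therefore
$-\sum_{t\le\tau}\hg_t>c(T-\tau)-1$. With $\Lambda=1/c$ and
$\lambda=\Lambda\1[\tau<T]$, it follows on every path that
\[
 -\lambda\sum_{t\le\tau}\hg_t\ge(T-\tau)\OPT-\Lambda .
\]
Lemma~\ref{lem:master} now gives $\Reg_T\le O(\Lambda Q)+\Lambda=O(Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:ros}}
Each pilot round adds at most $1$ to the regret. By Lemma~\ref{lem:master}, for
constant $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:ros}
 \Reg_T\le n+O(\Lambda Q)+\lambda\,\E\sum_{t>n}\hg_t .
\end{equation}
The choice $\lambda=0$ proves the regret bound.

Suppose that $V=\Viol_T>0$, and let $R=\E\sum_{t\le T}r_t(b_t)$. The stationary
policy $x\mapsto\frac1T\sum_t\Pr(b_t\in\cdot\mid x_t=x)$ has expected reward
$R/T$ and expected slack $-V/T$. Its mixture with the Slater policy in the
proportion $T\delta_S:V$ is feasible. Rewards are nonnegative, so
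$\OPT\ge R/(T+V/\delta_S)$. Since $\OPT\le1$,
\[
 \Reg_T=T\,\OPT-R\ge-V/\delta_S\ge-\Lambda V/2 .
\]
On the other hand, $g_t\ge-\kappa$ during the pilot, and
$\E\hg_t\le\E g_t(b_t)+\E|\bv_t-v_t|$ afterwards. By \eqref{eq:pilot},
\[
 \E\sum_{t>n}\hg_t\le-V+\kappa n+O\bigl(T\sqrt{d\log T/n}\bigr).
\]
Insert the last two displays into \eqref{eq:ros} with $\lambda=\Lambda$ and
divide by $\Lambda\ge1$. This gives $V/2\le O(Q+n+T\sqrt{d\log T/n})$. For
$n=n_0$, the term $T\sqrt{d\log T/n}$ is at most $d^{1/4}T^{3/4}$ if $n_0<T$,
and at most $Q$ if $n_0=T$. \qed

\subsection{Proofs of Corollaries~\ref{cor:budget} and~\ref{cor:ros}}
Regret and violation are always $O(T)$, so we may assume $d\le T$. Then
$\sqrt{dT}\le d^{1/3}T^{2/3}\le d^{1/4}T^{3/4}$. Lemma~\ref{lem:hob} gives
$Q=\widetilde O(\sqrt{dT})$ under full information and
$Q=\widetilde O(d^{1/3}T^{2/3})$ under binary feedback. Substitute these into
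the theorems, noting that $T\sqrt{d/n}\le d^{1/3}T^{2/3}$ for
$n=\lceil d^{1/3}T^{2/3}\rceil$. \qed

\section{Why the Policy Must Change}\label{app:example}

This example is not used in the proofs. Take $d=1$, $x_t=1$, $v_{t,1}=1$,
$v_{t,0}=0$, $B=T$, full-information feedback, and $m_t$ uniform on $[0,1]$.
Then $L=1$, $r_t(b)=\frac14-(b-\frac12)^2$ and $\OPT=\frac14$. Let
$\gamma=1/20000$ and $K-1=T/\gamma$. Consider the valid oracle with
$\hF_t=\frac12-\gamma$ on the window $[\frac12-\gamma,\frac12+\gamma]$, with
$\hF_t=F_t$ elsewhere, and with $\delta_t=|\hF_t-F_t|$.

All widths are below the threshold $1/9600$ used by Dual-LTE
\citep[Algorithm~3]{hu2026}, so it has no HoB-exploration rounds. It bids $0$,
$1$, or a vertex of the empirical lower hull of a candidate interval defined by
thresholds on $\hF_t$. Among bids with equal $\hF_t$, that hull keeps the
smallest. Inside the window it can therefore use only the left endpoint, or the
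next grid point when the candidate interval is open. Thus
$\delta_t(b_t)\le1/T$ and $|b_t-\frac12|\ge\gamma/2$ in every round. We may
take $H=0$ and $\Delta=1$, so $Q_0=O(\sqrt T\log^2T)$, yet the regret is at
least $\gamma^2T/4$.

The example relies on widths that vary with the bid, and does not apply to
oracles whose width is the same for all bids. Algorithm~\ref{alg:main} avoids
it by comparing optimistic scores over the whole grid.

\end{document}
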